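# What Can Be Compared Across Stationary Processes of Varying Dimensions: The Sample Size of Every Dimension-Blind Feature, up to a Polynomial

Claude

*Autonomous unpublished manuscript*

*AMS subject classification.* Primary: 62M15. Secondary: 62M10, 62C20.

*Keywords:* multivariate time series, spectral matrix, dimension-free estimation, Gram matrix.

## Abstract

A feature of a multivariate stationary process is dimension-blind if rotations and the addition of zero channels leave it unchanged. We determine, up to a universal power, the sample size needed to estimate any such feature uniformly over all dimensions. The spectral matrix is assumed to lie within constant factors of the lag-0 covariance matrix, whose dimension and eigenvalues are unrestricted. The answer is a modulus of continuity for an explicit notion of closeness. This notion compares the leading sources in relative terms and the remaining sources through two spectral traces. The upper bound holds for linear processes with four moments, and the lower bound already holds for Gaussian processes. The exponents are large, and no claim of computational efficiency is made. As consequences, frequency-band ratios of $\operatorname{tr} f(\omega)^q$ can be estimated in this sense, under short memory, exactly when $q=1$ or $q=2$. Also, the participation ratio is the only normalized effective dimension that grows linearly under replication and can be estimated to relative accuracy.

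---

## 1 Introduction

Multichannel signals are often modeled, one epoch at a time, as mixtures

$$X_t=AY_t,\qquad t=1,\dots,T, \tag{1}$$

of latent stationary sources $Y_t$. The number of sources and the matrix $A$ may change between epochs. Sundararajan, Frostig and Ombao (2019) met this situation in local field potentials recorded before and after a stroke. To compare spectral matrices $f$ of different sizes, they introduced the frequency-specific spectral ratio (FS-ratio). It is the case $q=2$ of

$$R^{(q)}_{a,b}=\frac{2\int_a^b\operatorname{tr}\{f(\omega)^q\}\,d\omega}{\int_{-\pi}^{\pi}\operatorname{tr}\{f(\omega)^q\}\,d\omega},\qquad 0<a<b<\pi. \tag{2}$$

They proved consistency in each fixed dimension, and used the dimension itself to describe the complexity of the signal.

A feature can be defined in every dimension and still need more data as the dimension grows. A difference between its estimates in two epochs may then reflect only a difference in dimension. The general question is which features can be estimated with no control on the dimension, and from how many observations.

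We answer this for all features that do not depend on a choice of orthonormal coordinates, assuming that $f(\omega)$ is within constant factors of the lag-0 covariance. At resolution $K$, the unit of measurement is the Frobenius norm of the covariance left after $K$ principal components are removed. Three things can be learned about lags up to $K$:

- the autocovariance matrices, up to rotation, in a relative operator norm regularized at that unit;
- the first-order traces of the part of the process lying below the unit;
- the second-order traces of that part.

Theorem 2.1 recovers these from $K^{O(1)}$ observations of a linear process with four moments. Theorem 2.2 shows that, for Gaussian processes, a small power of $K$ observations reveals nothing else. Together they give the sample size of every feature up to a polynomial (Theorem 2.3). No continuity of the feature, eigenvalue gap, normalization or bound on the effective rank is assumed.

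The closest earlier results concern particular features of independent observations. The trace of the squared covariance can be estimated in very high dimension (Chen and Qin, 2010). The trace of its $k$th power, for integer $k\ge2$, needs a sample of order $d^{1-2/k}$ in dimension $d$ (Li, Nguyen and Woodruff, 2014; Kong and Valiant, 2017). Koltchinskii (2024) treats smooth trace functionals when the effective rank is at most of the order of the sample size. Large eigenvalues and factors are studied under spike or factor-strength conditions by Jung and Marron (2009), Yata and Aoshima (2012) and, for time series, Lam and Yao (2012). Bubeck et al. (2016) and Brennan, Bresler and Huang (2022) determine when a Wishart matrix is indistinguishable from a Gaussian one. Theorem 2.2 gives up their sharp exponents in order to compare two arbitrary Gram matrices, with serial dependence and any number of scales.

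Several ideas come from elsewhere. Describing a random matrix by spikes, a shift and a Gaussian part goes back to the classification of invariant infinite matrices (Olshanski and Vershik, 1996). Estimability is related to continuity by Donoho and Liu (1991), by Borgs et al. (2008) for graphs, and by Valiant (2011) for discrete distributions. Our proofs use incoherence in the spirit of Chandrasekaran et al. (2011), Gaussian interpolation (Nourdin and Peccati, 2012), and integration by parts to reach total variation (Nourdin and Poly, 2013).

Section 2 defines closeness and states the theorems. Section 3 applies them to spectral summaries and complexity measures, and Section 4 discusses their limits. Proofs are in the Appendix.

## 2 Methodology

We first define closeness for processes of unequal dimensions. The assumptions and main results follow in Section 2.1.1.

### 2.1 Closeness at resolution $K$

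Let $X_t$ be a nonzero, zero-mean, second-order stationary process of any finite dimension, with spectral matrix $f$. Write $\Gamma(h)=EX_tX_{t+h}^\top$ and $\Sigma=\Gamma(0)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, continued by zeros, and put

$$\tau_j=\sum_{i>j}\lambda_i,\qquad \sigma_j=\Big(\sum_{i>j}\lambda_i^2\Big)^{1/2},\qquad j\ge0.$$

Let $Q_j$ be the spectral projection of $\Sigma$ for the interval $[0,\sigma_j]$. Its range contains the kernel of $\Sigma$, and $I-Q_j$ has rank at most $j$. Primes refer to a second process. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

An *isometric embedding* replaces $X_t$ by $OX_t$, where $O^\top O=I$. It preserves the Gram matrix $G=(X_s^\top X_t)_{s,t\le T}$.

**Definition 2.1.** Let $K\ge2$ be an integer. Two autocovariance functions are *$K$-close* if they can be embedded isometrically in a common space, and labeled $\Gamma$ and $\Gamma'$, so that for all $|h|,|h'|\le K$ and all vectors $x,y$,

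$$|x^\top\{\Gamma'(h)-\Gamma(h)\}y|\le K^{-1}\,|(\Sigma+\sigma_KI)^{1/2}x|\;|(\Sigma+\sigma_KI)^{1/2}y|, \tag{C1}$$

$$|\operatorname{tr}\{Q_K\Gamma'(h)\}-\operatorname{tr}\{Q_K\Gamma(h)\}|\le \sigma_K/K, \tag{C2}$$

$$|\operatorname{tr}\{Q_K\Gamma'(h)Q_K\Gamma'(h')\}-\operatorname{tr}\{Q_K\Gamma(h)Q_K\Gamma(h')\}|\le\sigma_K^2/K. \tag{C3}$$

Condition (C1) demands relative accuracy for sources with variance above $\sigma_K$. It says nothing about sources far below that level. Those enter collectively through (C2) and (C3), which compare Fourier coefficients of $\operatorname{tr}\{Q_Kf(\omega)\}$ and $\operatorname{tr}\{Q_Kf(\omega)Q_Kf(\omega')\}$. At $\omega=\omega'$, the second function is the FS-ratio integrand of the process $Q_KX_t$.

**Example 2.1.** Take two scalar sources with variances $\lambda_1>\lambda_2>1$ and $n$ unit white noises, all independent. Suppose the second spectrum lies pointwise between the first spectrum and the noise level. For $n\gg K$ we have $\sigma_K\approx\sqrt n$.

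If $\lambda_2\le\sigma_K/(2K)$, any change in the autocorrelations of the second source gives a $K$-close process. If instead $\lambda_2\ge\sqrt n$, its spectrum can be recovered under the conditions of Corollary 3.3, however large $n$ and $\lambda_1$ are. Normalized trace moments of the whole process cannot express this: as $\lambda_1\to\infty$, they all tend to those of the first source alone.

#### 2.1.1 Theoretical properties of closeness

Fix constants $M>1$ and $\kappa\ge3$.

**Assumption 1.** $M^{-1}\Sigma\preceq 2\pi f(\omega)\preceq M\Sigma$ for almost every $\omega$.

**Assumption 2.** $X_t=\sum_a\psi_{t,a}\xi_a$, a countable sum converging in $L^2$. The vectors $\psi_{t,a}$ are deterministic. The variables $\xi_a$ are independent, with mean 0, variance 1 and $E\xi_a^4\le\kappa$.

**Remark 2.1.** If the sources in (1) satisfy these assumptions, so does every nonzero mixture, with the same constants. Assumption 2 covers Gaussian processes and linear processes with independent innovation coordinates. No smoothness of $f$ is required.

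In the next three theorems, $\beta$ is an absolute constant and $C$ depends only on $M$ and $\kappa$.

**Theorem 2.1.** Let $\mathcal C$ be any nonempty class of autocovariance functions satisfying Assumption 1. Let $K\ge2$ and $T\ge CK^\beta$. There is an estimator $\widehat\Gamma\in\mathcal C$, depending on the data only through $G$, such that

$$P(\widehat\Gamma\text{ and }\Gamma\text{ are }K\text{-close})\ge1-K^{-2}$$

for every process that satisfies Assumption 2 and has autocovariance $\Gamma\in\mathcal C$.

*Proof.* Given in the Appendix.

**Theorem 2.2.** Let $0<\alpha<1$ and $K\ge C(T/\alpha)^\beta$. If two Gaussian processes satisfy Assumption 1 and are $K$-close, then their $T\times T$ Gram matrices satisfy

$$d_{TV}(G,G')\le\alpha.$$

*Proof.* Given in the Appendix.

Now let $\mathcal C$ be closed under isometric embeddings. A *dimension-blind feature* is any function $\theta:\mathcal C\to\mathbb R$ that is invariant under them.

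Let $T^*(\epsilon)$ be the least $T$ for which some estimator based on $X_1,\dots,X_T$ satisfies $P(|\widehat\theta-\theta(\Gamma)|>\epsilon)\le1/4$ throughout $\mathcal C$. The requirement may be imposed on Gaussian processes only, or on all processes satisfying Assumption 2. Define also the deterministic quantity

$$K^*(\epsilon)=\sup\{K:\ |\theta(\Gamma)-\theta(\Gamma')|>\epsilon\text{ for some }K\text{-close }\Gamma,\Gamma'\in\mathcal C\},$$

with $\sup\emptyset=1$. Both quantities may be infinite.

**Theorem 2.3.** Let $\mathcal C$ satisfy Assumption 1 and be closed under isometric embeddings. For every dimension-blind feature, every $\epsilon>0$, and either version of $T^*$,

$$C^{-1}K^*(2\epsilon)^{1/\beta}\ \le\ T^*(\epsilon)\ \le\ C\,K^*(\epsilon)^{\beta}. \tag{3}$$

*Proof.* Given in the Appendix.

Call $\theta$ *estimable* if $T^*(\epsilon)<\infty$ for every $\epsilon>0$. By (3), this holds exactly when $K^*$ is always finite. A polynomial rate of convergence is possible exactly when $K^*(\epsilon)$ is bounded by a polynomial in $1/\epsilon$. The upper bound is attained by $\theta(\widehat\Gamma)$, so one estimator serves all features. In particular, whatever is estimable for Gaussian processes remains estimable under Assumption 2.

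## 3 Analysis of spectral summaries and complexity measures

Let $\mathcal C_0$ be the class satisfying Assumption 1 and the short-memory condition

$$\|\Sigma^{-1/2}\Gamma(h)\Sigma^{-1/2}\|\le M(1+|h|)^{-2}\quad\text{for all }h,$$

where inverses are taken on the range of $\Sigma$.

Stacking $n$ independent copies of a process replaces $\Gamma$ by $\Gamma\otimes I_n$. A summary of spectral shape should be unaffected by this replication, as the ratios (2) are.

**Corollary 3.1.**

(a) An estimable feature on $\mathcal C_0$ that is invariant under replication depends only on the two functions $\operatorname{tr}f(\omega)$ and $\operatorname{tr}\{f(\omega)f(\omega')\}$.

(b) For $q>0$, the ratio $R^{(q)}_{a,b}$ is estimable on $\mathcal C_0$ if and only if $q\in\{1,2\}$. In these two cases the rate is polynomial.

Thus relative band power and the FS-ratio are the only members of (2) that can be estimated uniformly over dimensions.

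Next consider complexity. An *effective dimension* is a positive function $r$ of the nonzero eigenvalues of $\Sigma$ that equals 1 at rank one and satisfies $r(\Sigma\otimes I_n)=n\,r(\Sigma)$. Examples are the rank, $\tau_0/\lambda_1$, the entropy rank of Roy and Vetterli (2007), and the participation ratio $\tau_0^2/\sigma_0^2$. Estimation of the last is studied by Chun et al. (2025).

**Corollary 3.2.** On the class of white noises, or on the class of all processes satisfying Assumption 1, the participation ratio is the only effective dimension whose logarithm is estimable.

Features that are not invariant under replication can carry much more information. Let $\lambda_j(\omega)$ be the $j$th largest eigenvalue of $2\pi f(\omega)$. Up to the factor $2\pi$, it is the spectrum of the $j$th dynamic principal component (Brillinger, 2001).

**Corollary 3.3.** Let $j\ge1$ and $0<\epsilon<1$. On $\mathcal C_0$, under Assumption 2, a sample of size polynomial in $j/\epsilon$ gives an estimator with

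$$\sup_\omega|\widehat\lambda_j(\omega)-\lambda_j(\omega)|\le\epsilon\,\sigma_{j-1}$$

with probability at least $3/4$.

The bound does not involve the first $j-1$ eigenvalues, and no eigenvalue gap is needed.

Finally, Theorem 2.3 has a simple form for independent observations. Consider the condition

$$|\tau_j'-\tau_j|+|\sigma_j'-\sigma_j|\le\sigma_j/L,\qquad 0\le j\le L. \tag{4}$$

**Corollary 3.4.** Let $\theta$ be any function of the nonzero eigenvalues of $\Sigma$, to be estimated from independent $N(0,\Sigma)$ observations. Let $L^*(\epsilon)$ be the supremum of the integers $L\ge1$ for which two spectra satisfy (4) and have values of $\theta$ more than $\epsilon$ apart, with $\sup\emptyset=1$. Then (3) holds with $L^*$ in place of $K^*$, for some absolute constants $C$ and $\beta$.

## 4 Concluding remarks

Under Assumptions 1 and 2, the sample size of a dimension-blind feature is reduced, up to a polynomial, to a deterministic calculation with (C1)–(C3). The leading sources can be compared in full up to rotation, at any dynamic range. The many weak sources can be compared only through a linear and a quadratic spectral trace. This explains the special place of the FS-ratio.

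Three questions remain. The proofs give a very large $\beta$, so sharp rates for a particular feature need separate work. The estimator $\widehat\Gamma$ is defined by a search over $\mathcal C$, and we do not provide an efficient algorithm. Finally, the stationary process is taken as observed, so the error made in first separating it from nonstationary sources is not covered.

## References

Borgs, C., Chayes, J., Lovász, L., Sós, V. and Vesztergombi, K. (2008). Convergent sequences of dense graphs I. *Adv. Math.* 219, 1801–1851.

Brennan, M., Bresler, G. and Huang, B. (2022). Threshold for detecting high dimensional geometry in anisotropic random geometric graphs. arXiv:2206.14896.

Brillinger, D. (2001). *Time Series: Data Analysis and Theory*. SIAM.

Bubeck, S., Ding, J., Eldan, R. and Rácz, M. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* 49, 503–532.

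Chandrasekaran, V., Sanghavi, S., Parrilo, P. and Willsky, A. (2011). Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.* 21, 572–596.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38, 808–835.

Chun, C., Canatar, A., Chung, S. and Lee, D. (2025). Estimating dimensionality of neural representations from finite samples. arXiv:2509.26560.

Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.

Jung, S. and Marron, J. S. (2009). PCA consistency in high dimension, low sample size context. *Ann. Statist.* 37, 4104–4130.

Koltchinskii, V. (2024). Estimation of trace functionals and spectral measures of covariance operators in Gaussian models. arXiv:2402.11321.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* 45, 2218–2247.

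Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. *Ann. Statist.* 40, 694–726.

Li, Y., Nguyen, H. and Woodruff, D. (2014). On sketching matrix norms and the top singular vector. *Proc. SODA*.

Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.

Nourdin, I. and Poly, G. (2013). Convergence in total variation on Wiener chaos. *Stochastic Process. Appl.* 123, 651–674.

Olshanski, G. and Vershik, A. (1996). Ergodic unitarily invariant measures on the space of infinite Hermitian matrices. *Amer. Math. Soc. Transl. Ser. 2* 175, 137–175.

Roy, O. and Vetterli, M. (2007). The effective rank: a measure of effective dimensionality. *Proc. EUSIPCO*.

Sundararajan, R. R., Frostig, R. D. and Ombao, H. (2019). Modeling spectral properties in stationary processes of varying dimensions with applications to brain local field potential signals. arXiv:1911.12295.

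Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM J. Comput.* 40, 1927–1968.

Yata, K. and Aoshima, M. (2012). Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. *J. Multivariate Anal.* 105, 193–215.

## Appendix: Proofs

Constants $C$ depend only on $M,\kappa$ and may change from line to line. Exponents written $O(1)$ are absolute. We use three standard facts about positive semidefinite matrices $\Omega,\Omega'$.

- **(F1)** $\|\Omega^{1/2}-\Omega'^{1/2}\|\le\|\Omega-\Omega'\|^{1/2}$.
- **(F2)** $\|\Omega^{1/2}B\Omega^{1/2}\|_F\le\|B\|\,\|\Omega\|_F$. Hence the Frobenius norm of an autocovariance matrix is largest at lag 0.
- **(F3)** If $\Omega'-\Omega$ has rank at most $r$ and lies between $\pm a\Omega$, with $a\le1/2$, then $d_{TV}(N(0,\Omega),N(0,\Omega'))\le a\sqrt r$. This follows from Pinsker's inequality.

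Let $d=\operatorname{rank}\Sigma$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Let $Z_t\in\mathbb R^d$ be the standardized principal components, and put $Z=(Z_1,\dots,Z_T)$ and $\Psi(h)=EZ_tZ_{t+h}^\top$. Then $G=Z^\top\Lambda Z$ and $\|\Psi(h)\|\le1$. By Assumption 1, the covariance of $\operatorname{vec}Z$ lies between $M^{-1}I$ and $MI$.

### A.1 Closeness at a coarser level

**Lemma A.1.** Suppose (C1)–(C3) hold and $(\ell+1)^4\le K$. Put $\eta=C(\ell+1)K^{-1/4}$. Then, for $|h|,|h'|\le K$,

$$|\operatorname{tr}\{Q_\ell\Gamma'(h)\}-\operatorname{tr}\{Q_\ell\Gamma(h)\}|\le\eta\sigma_\ell,$$

$$|\operatorname{tr}\{Q_\ell\Gamma'(h)Q_\ell\Gamma'(h')\}-\operatorname{tr}\{Q_\ell\Gamma(h)Q_\ell\Gamma(h')\}|\le\eta\sigma_\ell^2,$$

$$|\tau'_\ell-\tau_\ell|+|\sigma'_\ell-\sigma_\ell|\le\eta\sigma_\ell .$$

*Proof.* If $\sigma_\ell=0$, then (C1) gives $\ker\Sigma\subset\ker\Sigma'$, and all left sides vanish. Otherwise rescale so that $\sigma_\ell=1$. Then $\sigma_K\le1$ and $\|Q_\ell\Sigma\|_F^2\le\ell+1$. With $\Delta=\Gamma'(h)-\Gamma(h)$, condition (C1) gives $\|Q_\ell\Delta Q_\ell\|\le2/K$.

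The projection $N=Q_\ell-Q_K$ has rank at most $K$, and the eigenvalues of $\Sigma$ on its range exceed $\sigma_K$. Hence

$$|\operatorname{tr}(N\Delta)|\le 2K^{-1}\operatorname{tr}(N\Sigma)\le2\{(\ell+1)/K\}^{1/2}.$$

Together with (C2), this proves the first bound.

Put $\Gamma^\circ=Q_\ell\Gamma Q_\ell-Q_K\Gamma Q_K$, and define $\Gamma'^\circ$ with the same projections. The second-order trace for $Q_\ell$ equals that for $Q_K$ plus $\operatorname{tr}\{\Gamma^\circ(h)\Gamma^\circ(h')\}$. We have $\|\Gamma^\circ(h)\|_F\le(\ell+1)^{1/2}$ and $\|\Gamma'^\circ(h)-\Gamma^\circ(h)\|_F\le4K^{-1/2}$. So (C3) gives the second bound.

Let $k=\operatorname{rank}(I-Q_\ell)\le\ell$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $Q_\ell\Sigma'Q_\ell$. By (C1) and the minimax principle, both $\mu_i$ and $\lambda'_{k+i}$ are within $2/K$ of $\lambda_{k+i}\le1$. Interlacing gives $\lambda'_{k+i}\le\mu_i\le\lambda_i'$. Splitting the sum at $n=\ell+\lceil\sqrt K\rceil$, we obtain

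$$\sum_i|\mu_i-\lambda'_{k+i}|\le 4n/K+k\lambda'_{n+1}\le C(\ell+1)K^{-1/4},$$

because $\lambda_{n+1}\le K^{-1/4}$. The first two bounds at lag 0 now control $\tau_k'-\tau_k$ and $\sigma_k'^2-\sigma_k^2$. Removing the $\ell-k$ largest terms from each sum gives the third bound. ∎

### A.2 Proof of Theorem 2.1

Let $S_h$ be the $T\times T$ matrix with entries $(S_h)_{uv}=1\{v=u+h\}$. Let $\Pi$ be the orthogonal projection onto Toeplitz matrices for the Frobenius inner product. For a $d\times d$ matrix $B$ put

$$J(B)=T^{-1}\{Z^\top BZ-E(Z^\top BZ)\}.$$

Let $w_j\in\mathbb R^T$ be the $j$th row of $Z$ divided by $\sqrt T$.

**Lemma A.2.** Let Assumptions 1 and 2 hold, with $\|B\|_F,\|\widetilde B\|_F\le1$ and $|h|,|h'|\le\sqrt T$. Then:

(a) $E\|\Pi J(B)\|_F+E|\operatorname{tr}\{J(B)S_h\}|\le CT^{-1/2}$.

(b) $E\big|\operatorname{tr}\{J(B)S_hJ(\widetilde B)S_{h'}\}-\operatorname{tr}\{B\Psi(h)\widetilde B\Psi(h')\}\big|\le CT^{-1/2}$.

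(c) If $B$ is symmetric, $E\|J(B)\|^2\le C(\|B\|+T^{-1/2})$.

(d) $E\sup_\Theta|\Theta w_j|^2\le CT^{-1/2}$, where $\Theta$ ranges over Toeplitz matrices with $\|\Theta\|_F=1$.

*Proof.* Write $Z_t=L_t\xi$, so that $L_sL_t^\top=\Psi(t-s)$. The upper spectral bound and Parseval's identity give

$$\Big\|\sum_uL_u^\top B_u\Big\|_F^2\le M\sum_u\|B_u\|_F^2, \tag{5}$$

$$\sum_l\|B\Psi(l)\|_F^2\le M\|B\|_F^2,\qquad \sum_l\|\Psi(l)B\|_F^2\le M\|B\|_F^2. \tag{6}$$

Put $q(A)=\xi^\top A\xi-\operatorname{tr}A$, so that $Eq(A)^2\le C\|A\|_F^2$. Since $TJ(B)_{su}=q(L_s^\top BL_u)$, we have $E\|J(B)\|_F^2\le C\|B\|_F^2$.

*Part (a).* Let $n_l=T-|l|$. By (5), $E\langle J(B),S_l\rangle^2\le Cn_l/T^2$. The matrices $S_l/\sqrt{n_l}$, $|l|<T$, form an orthonormal basis of the Toeplitz matrices. Both bounds follow.

*Part (d).* The supremum is at most $\|H\|_F$, where $H_{ll'}=\langle S_lw_j,S_{l'}w_j\rangle/\sqrt{n_ln_{l'}}$. The quantity $T\langle S_lw_j,S_{l'}w_j\rangle$ is a sum of at most $\min(n_l,n_{l'})$ lagged products. So (5) gives

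$$EH_{ll'}^2\le T^{-2}\{\Psi_{jj}(l-l')^2+C/\max(n_l,n_{l'})\}.$$

Summing and using (6), we get $E\|H\|_F^2\le C/T$.

*Removing diagonals.* Let $L_{u,a}$ be the $a$th column of $L_u$. Then $\sum_u|L_{u,a}|^2\le M$, so for every $s$,

$$\sum_u|\operatorname{diag}(L_s^\top BL_u)|^2\le\sum_a|B^\top L_{s,a}|^2\sum_u|L_{u,a}|^2\le M. \tag{7}$$

Define $J^\circ(B)$ by deleting the diagonal of each matrix $L_s^\top BL_u$ in the formula for $J(B)$. By (7), $E\|J(B)-J^\circ(B)\|_F^2\le C/T$. It therefore suffices to prove (b) and (c) for $J^\circ$.

*A product formula.* Let $A,A'$ have zero diagonal. Put $\bar A=A+A^\top$ and $\zeta_a=\xi_a^2-1$. Sorting terms by the number of shared indices gives

$$q(A)q(A')=q(\bar A\bar A')+\operatorname{tr}(AA')+\operatorname{tr}(AA'^\top)+W(A\otimes A'), \tag{8}$$

where, with all sums over distinct indices,

$$W(A\otimes A')=\sum A_{ab}A'_{ce}\xi_a\xi_b\xi_c\xi_e+\sum\bar A_{ab}\bar A'_{be}\xi_a\zeta_b\xi_e+\tfrac12\sum\bar A_{ab}\bar A'_{ab}\zeta_a\zeta_b .$$

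Terms with different index sets are orthogonal. Hence $W$ is linear in the tensor, and its $L^2$ norm is at most $C$ times the Euclidean norm of the tensor. For infinitely many innovations, (8) follows by truncation.

Fix $s,t$. Let $A_u=L_s^\top BL_u$ and $A'_u=L_{u+h}^\top\widetilde BL_t$, both of Frobenius norm at most 1. Apply (8) to their off-diagonal parts and sum over $u$. Restoring the diagonals on the right side costs at most $C\sqrt T$ in $L^2$, by (7). The resulting terms are as follows.

- $\sum_uA_uA'_u=n_hL_s^\top B\Psi(h)\widetilde BL_t$.
- Each of $\sum_uA_u^\top A'_u$, $\sum_uA_u^\top A_u'^\top$ and $\sum_uA_uA_u'^\top$ has Frobenius norm at most $\sqrt{MT}$, by (5) or its transpose.
- By (6), $\sum_u|\operatorname{tr}(A_uA_u'^\top)|\le\sum_u\|B\Psi(t-u)\|_F\|\widetilde B^\top\Psi(s-u-h)\|_F\le M$.
- By (6), $\|\sum_uA_u\otimes A_u'\|^2\le\sum_{u,v}\|B\Psi(u-v)\|_F\|\Psi(v-u)\widetilde B\|_F\le MT$.

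Consequently

$$T^2\{J^\circ(B)S_hJ^\circ(\widetilde B)\}_{st}=n_h\,Z_s^\top B\Psi(h)\widetilde BZ_t+r_{st},\qquad Er_{st}^2\le CT. \tag{9}$$

*Part (b).* Sum (9) over $s=t+h'$ and divide by $T^2$. The remainders contribute at most $CT^{-1/2}$ in $L^2$. The main term has mean $T^{-2}n_hn_{h'}\operatorname{tr}\{B\Psi(h)\widetilde B\Psi(h')\}$, and its fluctuation is bounded by (a).

*Part (c).* Take $h=0$ and $\widetilde B=B$ in (9). The matrix $T^{-1}E(Z^\top B^2Z)$ has Frobenius norm at most $\sqrt{M/T}$, by (6). Thus

$$E\|J^\circ(B)\|^2\le E\|J^\circ(B)^2\|_F\le E\|J(B^2)\|_F+CT^{-1/2}\le C(\|B\|+T^{-1/2}).\qquad∎$$

**Typical samples.** Let $\gamma=cK^{-2}$, with $c>0$ small depending on $M,\kappa$. Put

$$\delta=\gamma^8,\qquad \bar k=K+\lceil\delta^{-2}\rceil,\qquad \rho=T^{-1/8}.$$

For suitable $C$ and $\beta$, the condition $T\ge CK^\beta$ ensures $\bar k^4\rho\le\delta$.

For each $\Gamma\in\mathcal C$ fix an eigenbasis of $\Sigma$, and let $k=\min(d,\bar k)$. Call the first $k$ principal components the *head* and the rest the *tail*. Let $\Lambda_0$ be $\Lambda$ with its first $k$ entries set to zero. Put $B_0=\Lambda_0/\sigma_K$, or $B_0=0$ if the tail is empty. Then $\|B_0\|_F\le1$ and $\|B_0\|\le\delta$. Let $\mathcal B$ consist of $B_0$ and the matrix units $e_ie_j^\top$, $i,j\le k$.

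Call a $d\times T$ matrix $Z$ *typical for $\Gamma$* if the following hold for all $B,\widetilde B\in\mathcal B$, $|h|,|h'|\le K$ and $j\le k$:

- **(T1)** $\|\Pi J(B)\|_F<\rho$ and $|\operatorname{tr}\{J(B)S_h\}|<\rho$.
- **(T2)** The absolute difference in Lemma A.2(b) is less than $\rho$.
- **(T3)** $\|J(B_0)\|<\gamma^2$.
- **(T4)** $\sup_\Theta|\Theta w_j|<\rho$, with $\Theta$ as in Lemma A.2(d).

By Lemma A.2 and Markov's inequality, the true $Z$ fails to be typical with probability at most

$$C\{\bar k^4K^2T^{-3/8}+\bar kT^{-1/4}+(\delta+T^{-1/2})\gamma^{-4}\}\le C\gamma\le K^{-2}.$$

Let $\mathcal E(\Gamma)=\{Z^\top\Lambda Z:Z\text{ typical for }\Gamma\}$. The estimator selects a member $\widehat\Gamma\in\mathcal C$ with $G\in\mathcal E(\widehat\Gamma)$, and a fixed member if there is none.

This can be done measurably. For fixed $d$, the map $X\mapsto X^\top X$ is the quotient map of $\mathbb R^{d\times T}$ by the orthogonal group, so it is open onto its image. Hence $\mathcal E(\Gamma)$ is relatively open among positive semidefinite matrices of rank at most $d$. By the Lindelöf property, countably many of these sets have the same union as all of them. Select the first that contains $G$.

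It remains to prove a deterministic claim: *if $\mathcal E(\Gamma)$ and $\mathcal E(\Gamma')$ share a point $G$, then $\Gamma$ and $\Gamma'$ are $K$-close.* Label them so that $\sigma_K\ge\sigma_K'$. Suppose first that $\sigma_K>0$, and rescale so that $\sigma_K=1$.

**Step 1: separating the Toeplitz parts.** Let $U=(w_1,\dots,w_k)$. By (T1), $U^\top S_hU$ is within $2k\rho$ of the leading $k\times k$ block of $\Psi(h)$ in operator norm. In particular, $U^\top U$ is close to $I$. Put $Y=U\operatorname{diag}(\lambda_1,\dots,\lambda_k)^{1/2}$. Then

$$G/T=YY^\top+J_0+\Theta_0=Y'Y'^\top+J_0'+\Theta_0',$$

where $J_0=J(\Lambda_0)$ and $\Theta_0$ is symmetric Toeplitz. By (T2) and (T3), $\|J_0-J_0'\|_F\le3$ and $\|J_0-J_0'\|\le2\gamma^2$.

Let $\Theta=\Theta_0-\Theta_0'$ and $D=YY^\top-Y'Y'^\top$, so that $\Theta=-D-(J_0-J_0')$. Let $N,N'$ project onto the ranges of $U,U'$. Since $(I-N)D(I-N')=0$, condition (T4) gives

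$$|\langle\Theta,D\rangle|\le(\|N\Theta\|_F+\|\Theta N'\|_F)\|D\|_F\le4\bar k^{1/2}\rho\,\|\Theta\|_F(\|\Theta\|_F+3).$$

By (T1), $|\langle\Theta,J_0-J_0'\rangle|\le2\rho\|\Theta\|_F$. These two inner products sum to $-\|\Theta\|_F^2$, so $\|\Theta\|_F\le C\bar k^{1/2}\rho\le\gamma^2$. Therefore $\|D\|\le3\gamma^2$.

**Step 2: condition (C1).** Take polar decompositions $Y=FO$ and $Y'=F'O'$, where $F=(YY^\top)^{1/2}$ and $O$ has orthonormal columns. By (F1), $\|F-F'\|\le2\gamma$.

Embed the two heads in $\mathbb R^T$ by $O$ and $O'$. Place the two tails in further, mutually orthogonal coordinates. The head parts of the two data matrices are then $\sqrt TF$ and $\sqrt TF'$.

For $x$ in the common space, let $x_1$ be its component in $\mathbb R^T$, and put $|x|_*^2=x^\top(\Sigma+I)x$. The tail covariance has norm at most $\delta$. The bound on $U^\top S_hU$ and the Cauchy–Schwarz inequality therefore give

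$$|x^\top\Gamma(h)y-x_1^\top FS_hFy_1|\le(2\bar k\rho+3\sqrt\delta)\,|x|_*|y|_*. \tag{10}$$

The same holds with primes. At $h=0$, (10) shows that $|x|_*^2$ is within a factor 2 of $|Fx_1|^2+|x|^2$. Since $\|F-F'\|\le2\gamma$, the primed and unprimed norms are comparable. Subtracting the two versions of (10) gives

$$|x^\top\{\Gamma'(h)-\Gamma(h)\}y|\le C\gamma\,|x|_*|y|_*,$$

which implies (C1).

**Step 3: conditions (C2) and (C3).** The projection $P=I-Q_K$ has rank at most $K$, and its range lies in $\mathbb R^T$. On the range of $Q_K$ we have $|x|_*^2\le2|x|^2$. Thus $F(I_T-P)$ and $F'(I_T-P)$ have norm at most $C$. It follows that

$$D_1:=FPF-F'PF'=D-\{F(I_T-P)F-F'(I_T-P)F'\}$$

has rank at most $2K$ and norm at most $C\gamma$.

Write the Gram matrices of the two data matrices, after projection by $Q_K$, as $Z^\top BZ$ and $Z'^\top B'Z'$. They equal $G-TFPF$ and $G-TF'PF'$. Each of $B,B'$ is block diagonal, with a head block of norm at most $C$ and with the original tail block. Each is therefore a linear combination of its family $\mathcal B$, with coefficients of total absolute value at most $C\bar k^2$. The traces of $\Gamma$ in (C2) and (C3) are $\operatorname{tr}\{B\Psi(h)\}$ and $\operatorname{tr}\{B\Psi(h)B\Psi(h')\}$, and likewise with primes.

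Subtracting the two projected Gram matrices gives

$$D_1=J'(B')-J(B)+\Theta_1,$$

where $\Theta_1$ is Toeplitz with entries $T^{-1}\operatorname{tr}[Q_K\{\Gamma'(h)-\Gamma(h)\}]$. Take the trace against $S_h$ and use (T1). The left side of (C2) is then at most $CK\gamma+C\bar k^2\rho\le CK\gamma$.

Applying $I-\Pi$ instead, and using (T1), gives $\|J'(B')-J(B)\|_F\le C\sqrt K\gamma$. By (T2),

$$\|J(B)\|_F^2\le\|B\|_F^2+C\bar k^4\rho\le K+2.$$

Using (T2) again, the left side of (C3) is at most $CK\gamma$. For small $c$, both bounds are below $1/K$.

If $\sigma_K=0$, both tails are empty and $F=F'$. Step 2 with $|x|_*^2=x^\top\Sigma x$ gives (C1). Then $Q_K\Gamma'=Q_K\Gamma=0$, so (C2) and (C3) hold. ∎

### A.3 Proof of Theorem 2.2

The first lemma shows that the law of $G$ is smooth at scale $\sigma_\ell$.

**Lemma A.3.** Consider a Gaussian process satisfying Assumption 1, and let $\ell\ge1$ with $\sigma_\ell>0$. For every fixed symmetric matrix $\Theta$,

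$$d_{TV}(G+\Theta,G)\le CT^2\big(\ell^{-1}+\|\Theta\|_F/\sigma_\ell\big).$$

*Proof.* Put $z=\sigma_\ell/\sqrt\ell$, $D=\Lambda(\Lambda+zI)^{-1}$ and $n=\operatorname{tr}D^2$. Then $n\ge\ell/4$. If $\lambda_\ell\ge z$, the first $\ell$ terms give this bound. Otherwise the remaining terms sum to at least $\sigma_\ell^2/(4z^2)$.

Let $H=Z^\top D^2Z/n$. Then $EH\succeq I/M$ and $E\|H-EH\|_F^2\le2T^2/n$. Choose a smooth cutoff $\chi(H)\in[0,1]$ with gradient bounded by $C$. It equals 1 when $\|H-EH\|_F\le1/(4M)$, and 0 when $\|H-EH\|_F\ge1/(2M)$. Then $P(\chi\ne1)\le CT^2/\ell$.

Define the vector field

$$v(Z)=D(I-D)\,Z\,F(H),\qquad F(H)=\frac{\chi(H)H^{-1}\Theta}{2zn}.$$

Since $\Lambda D(I-D)=zD^2$, the derivative of $G$ along $v$ is $\chi(H)\Theta$.

In Frobenius norm, $F$ is bounded and Lipschitz with constant $C\|\Theta\|_F/(zn)$. Moreover, $\|D(I-D)\|_F\le\sqrt n$ and $\|\nabla_ZH\|_F\le2\sqrt T\|D^2Z\|_F/n$. The $L^4$ norms of $\|D(I-D)Z\|_F$ and $\|D^2Z\|_F$ are at most $C\sqrt{Tn}$. The product rule and $z\sqrt n\ge\sigma_\ell/2$ now give

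$$\big(E\|v\|_F^2+E\|\nabla v\|_F^2\big)^{1/2}\le CT^{3/2}\|\Theta\|_F/\sigma_\ell .$$

Write $Z$ as $M^{-1/2}$ times a standard Gaussian matrix plus an independent Gaussian matrix, and integrate by parts in the former. The standard $L^2$ bound for the Gaussian divergence gives, for smooth $g$ with values in $[0,1]$ and bounded gradient,

$$\Big|\frac d{dt}E\{\chi(H)g(G+t\Theta)\}\Big|=\big|E\langle v,\nabla_Z\,g(G+t\Theta)\rangle\big|\le\big(ME\|v\|_F^2+E\|\nabla v\|_F^2\big)^{1/2}.$$

Integrate over $t\in[0,1]$ and remove the cutoff. ∎

The next lemma is the reason that exactly two traces appear in Definition 2.1.

**Lemma A.4.** Let $b\ge2$ and $0<\eta\le1$. Let $V,V'$ be centered Gaussian vectors in the same space, with covariances satisfying $\|\Omega\|_F,\|\Omega'\|_F\le b$ and $\|\Omega-\Omega'\|\le\eta$. Let $\Phi$ be a map with at most $b$ coordinates. Each is either $x\mapsto a^\top x$ with $|a|\le1$, or $x\mapsto x^\top Ax$ with $A$ symmetric and $\|A\|\le1$.

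Suppose the means and covariances of $\Phi(V)$ and $\Phi(V')$ agree entrywise within $\eta$. Then, for every smooth $g$ with $|\nabla g|\le b$ and $\|\nabla^2g\|_F\le b$,

$$|Eg(\Phi(V))-Eg(\Phi(V'))|\le b^{O(1)}\eta^{c_0},$$

where $c_0>0$ is absolute.

*Proof.* Fix $\delta\in(0,1]$. Let $\Omega_0=(\Omega-\delta I)_+$ and $\Delta=\Omega-\Omega_0$, so that $0\preceq\Delta\preceq\delta I$. For $t\in[0,1]$, let $V_t\sim N(0,\Omega_0+t\Delta)$. Denote the mean and covariance of $\Phi(V_t)$ by $m(t)$ and $H(t)$. Direct calculation gives

$$\dot m_i=\tfrac12\langle\Delta,\nabla^2\Phi_i\rangle,\qquad \dot H_{ij}=E\,r_{ij},\qquad r_{ij}=\nabla\Phi_i(V_t)^\top\Delta\,\nabla\Phi_j(V_t).$$

In particular $\dot H\succeq0$. So there is a Gaussian vector $W_t$, independent of $V_t$, with mean $m(1)-m(t)$ and covariance $H(1)-H(t)$. In the Gaussian interpolation formula the first-order terms cancel, leaving

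$$\frac d{dt}Eg(\Phi(V_t)+W_t)=\frac12\sum_{i,j}E\big[\partial_{ij}g(\Phi(V_t)+W_t)\,(r_{ij}-Er_{ij})\big].$$

Each $r_{ij}$ is a constant, a linear form or a quadratic form in $V_t$. By (F2), its standard deviation is at most $6\delta b$. Hence

$$|Eg(\Phi(V))-Eg(\Phi(V_0)+W_0)|\le3b^3\delta,$$

and the same holds with primes.

The matrices $\Omega_0,\Omega_0'$ have rank at most $b^2/\delta^2$. Using $A_+=\{A+(A^2)^{1/2}\}/2$ and (F1), we get $\|\Omega_0-\Omega_0'\|\le2(b\eta)^{1/2}$. A second use of (F1) gives

$$\|\Omega_0^{1/2}-\Omega_0'^{1/2}\|_F\le(b/\delta)^{O(1)}\eta^{1/4}.$$

Generate $V_0,V_0'$ by applying these square roots to one standard Gaussian vector. Then $\Phi(V_0)$ and $\Phi(V_0')$ have $L^2$ norms at most $(b/\delta)^{O(1)}$, and their $L^2$ distance is at most $(b/\delta)^{O(1)}\eta^{1/4}$.

Their means and covariances therefore differ by at most $(b/\delta)^{O(1)}\eta^{1/4}$. By the hypothesis on $\Phi(V)$ and $\Phi(V')$, so do those of $W_0$ and $W_0'$. By (F1), these two vectors can be coupled within $(b/\delta)^{O(1)}\eta^{1/8}$ in $L^2$.

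The total error is at most $6b^3\delta+(b/\delta)^{O(1)}\eta^{1/8}$. Take $\delta$ to be a small power of $\eta$. ∎

**Proof of Theorem 2.2.** Let $\ell=\lceil C_0T^2/\alpha\rceil$, with $C_0$ large depending on $M$. We may assume that $K$ exceeds any fixed absolute power of $\ell$. Work in the embedding of Definition 2.1.

If $\sigma_\ell=0$, the rank of $\Sigma$ is at most $\ell$. By (C1), the covariance of the second stacked sample lies within factors $1\pm MT/K$ of that of the first. Then (F3) finishes the proof.

Otherwise rescale so that $\sigma_\ell=1$. Lemma A.1 gives $\sigma'_\ell\ge1/2$. Let $\nu=\ell^{-2}$. Let $\Xi_2$ be a symmetric matrix, independent of the data, with independent standard normal entries on and above the diagonal. By Lemma A.3,

$$d_{TV}(G,G+\nu\Xi_2)+d_{TV}(G',G'+\nu\Xi_2)\le CT^2/\ell. \tag{11}$$

*Common coordinates.* Diagonalize $\Sigma$. Let $\Lambda_1$ hold its $k\le\ell$ eigenvalues exceeding 1. Split both data matrices into their first $k$ rows and the remaining rows. Multiply the first $k$ rows of each by $\Lambda_1^{-1/2}$. Call the results $V=(V_1;V_2)$ and $V'=(V_1';V_2')$.

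Put $\Phi(V)=(V_1,V_2^\top V_2)$, keeping the upper triangle of the second component. Since $G=V_1^\top\Lambda_1V_1+V_2^\top V_2$, the matrices $G$ and $G'$ are the same function of $\Phi(V)$ and $\Phi(V')$.

We check the hypotheses of Lemma A.4.

- By (C1), the covariances of $\operatorname{vec}V$ and $\operatorname{vec}V'$ differ by at most $2T/K$ in operator norm.
- By Lemma A.1 and (F2), both have Frobenius norm at most $\ell^{O(1)}$.
- The means of the quadratic coordinates are $\operatorname{tr}\{Q_\ell\Gamma(h)\}$. Their covariances are sums of two terms $\operatorname{tr}\{Q_\ell\Gamma(h)Q_\ell\Gamma(h')\}$ with lags below $T$. Lemma A.1 compares these with their primed versions.
- The linear coordinates are centered and uncorrelated with the quadratic ones.

Thus Lemma A.4 applies with $b=\ell^{O(1)}$ and $\eta=\ell^{O(1)}K^{-1/4}$.

Let $\Xi_1$ be an independent standard Gaussian $k\times T$ matrix. Convolving a $[0,1]$-valued function with the law of $\nu(\Xi_1,\Xi_2)$ gives a function with gradient at most $\nu^{-1}$ and Hessian at most $2\nu^{-2}$ in Frobenius norm. Therefore

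$$d_{TV}\big(\Phi(V)+\nu(\Xi_1,\Xi_2),\ \Phi(V')+\nu(\Xi_1,\Xi_2)\big)\le\ell^{O(1)}K^{-c_0/4}. \tag{12}$$

*Removing $\Xi_1$.* Let $\Upsilon$ be the covariance of one column of $V'$, and let $\Upsilon_{\cdot1}$ denote its first $k$ columns. By (C1), $\|\Upsilon_{11}-I\|\le2/K$, $\|\Upsilon_{21}\|\le2/K$ and $\|\Upsilon_{22}\|\le2$.

Add $\nu\Upsilon_{\cdot1}\Upsilon_{11}^{-1}\Xi_1$ to $V'$. The added covariance has rank at most $kT$. It is bounded by

$$2\nu^2I_T\otimes\Upsilon\preceq2M\nu^2\operatorname{Cov}(\operatorname{vec}V').$$

By (F3), the law of $V'$ changes by at most $C\ell^{-3}$.

This operation adds exactly $\nu\Xi_1$ to $V_1'$. It changes $V_2'^\top V_2'$ by a matrix of expected Frobenius norm at most $\ell^{O(1)}/K$. Conditionally on $V'$ and $\Xi_1$, a shift $\Theta$ changes the law of $\nu\Xi_2$ by at most $\|\Theta\|_F/\nu$. Hence

$$d_{TV}\big(\Phi(V')+\nu(0,\Xi_2),\ \Phi(V')+\nu(\Xi_1,\Xi_2)\big)\le C\ell^{-3}+\ell^{O(1)}/K. \tag{13}$$

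The same argument applies to $V$.

Combining (11)–(13), and taking $c_0\le1$, we obtain

$$d_{TV}(G,G')\le CT^2/\ell+\ell^{O(1)}K^{-c_0/4}.$$

The first term is at most $\alpha/2$ for large $C_0$. The second is at most $\alpha/2$ once $K$ exceeds a fixed power of $\ell$. ∎

### A.4 Proof of Theorem 2.3

If $K^*(\epsilon)<\infty$, apply Theorem 2.1 with $K=K^*(\epsilon)+1$. Then $\theta(\widehat\Gamma)$ has error at most $\epsilon$ with probability at least $3/4$. This proves the upper bound.

For the lower bound, let $T=T^*(\epsilon)<\infty$. Suppose that two $K$-close members of $\mathcal C$ have values of $\theta$ more than $2\epsilon$ apart. Embed the two Gaussian processes in a common dimension $p\ge T$, and rotate each sample by an independent Haar orthogonal matrix.

The rotation preserves $\mathcal C$ and $\theta$. Hence the estimator separates the two rotated samples, and their total variation distance is at least $1/2$. Each rotated sample has the law of a Haar rotation of $(G^{1/2};0)$, with $G$ its Gram matrix. So $d_{TV}(G,G')\ge1/2$. Theorem 2.2 with $\alpha=1/4$ gives $K<C(4T)^\beta$. Take the supremum over $K$. ∎

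### A.5 Proofs of the corollaries

**Proof of Corollary 3.1.** (a) Suppose $\Gamma$ and $\Gamma'$ share the two trace functions. For their $n$-fold replications, $\sigma_K$ is of order $\sqrt n$, while the operator norms stay bounded. For fixed $K$ and large $n$, we therefore have $Q_K=I$ and (C1) holds. The left sides of (C2) and (C3) vanish. If $\theta(\Gamma)\ne\theta(\Gamma')$, then $K^*(\epsilon)=\infty$ for small $\epsilon$, and Theorem 2.3 contradicts estimability.

(b) Choose $l\ge1$ with $\int_a^b\cos(l\omega)\,d\omega\ne0$. Let $(c_1,c_2,c_3)=(3,-3,1)$ and

$$2\pi f_x(\omega)=\operatorname{diag}\{j(1+xc_j\cos l\omega):j=1,2,3\}.$$

This belongs to $\mathcal C_0$ for small $|x|$. Since $\sum_j jc_j=\sum_j j^2c_j=0$, the spectra $f_x$ and $f_{-x}$ share both trace functions.

The derivative of $R^{(q)}_{a,b}$ at $x=0$ is a nonzero multiple of $3-3\cdot2^q+3^q$. A nontrivial combination of three real exponentials has at most two real zeros, so this vanishes only at $q=1,2$. Part (a) excludes every other $q$.

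For $q=2$, both integrals in (2) are series in $\operatorname{tr}\{\Gamma(h)\Gamma(h')\}$ with bounded coefficients. The denominator is at least $\sigma_0^2/(2\pi)$, and $\|\Gamma(h)\|_F\le M(1+|h|)^{-2}\sigma_0$. Truncate at lag $n\le K$ and apply Lemma A.1 with $\ell=0$, for which $Q_0=I$. For large $K$, the ratios of $K$-close processes then differ by at most $C(n^2K^{-1/4}+n^{-1})$. With $n$ of order $K^{1/12}$, this shows that $K^*$ is polynomially bounded.

The case $q=1$ is the same, using $|\operatorname{tr}\Gamma(h)|\le M(1+|h|)^{-2}\tau_0$ and $\sigma_0\le\tau_0$. ∎

**Proof of Corollary 3.2.** By Lemma A.1 with $\ell=0$, and since $\sigma_0\le\tau_0$, the values of $\log(\tau_0^2/\sigma_0^2)$ at $K$-close processes differ by $O(K^{-1/4})$. This feature is therefore estimable.

Conversely, fix $\Sigma$ and put $d_n=\lceil n\tau_0^2/\sigma_0^2\rceil$. Compare white noises with covariances $\Sigma\otimes I_n$ and $(n\tau_0/d_n)I_{d_n}$. Their traces are equal, their squared Frobenius norms differ by $O(1)$, and their operator norms are bounded. So they are $K$-close for each fixed $K$ and large $n$. If $\log r$ is estimable, Theorem 2.3 forces $n\,r(\Sigma)/d_n\to1$. Hence $r(\Sigma)=\tau_0^2/\sigma_0^2$. ∎

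**Proof of Corollary 3.3.** Let $\Gamma,\Gamma'\in\mathcal C_0$ satisfy (C1)–(C3). Use (C1) for $|h|\le\sqrt K$ and the short-memory bound for larger lags. This gives

$$\pm\{f'(\omega)-f(\omega)\}\preceq CK^{-1/2}\{f(\omega)+\sigma_KI\}.$$

By the minimax principle, for $j\le K$,

$$|\lambda_j'(\omega)-\lambda_j(\omega)|\le CK^{-1/2}(\lambda_j+\sigma_K)\le CK^{-1/2}\sigma_{j-1}.$$

For $K\ge Cj^4$, Lemma A.1 shows that $\sigma_{j-1}$ and $\sigma'_{j-1}$ are within a factor 2 of each other. So the bound holds whichever process is the true one. Apply Theorem 2.1 with $K=\lceil C(j^4+\epsilon^{-2})\rceil$. ∎

**Proof of Corollary 3.4.** By Lemma A.1, $K$-closeness with $K\ge CL^8$ implies (4).

Conversely, let (4) hold with $L\ge10K^2$, and align the two eigenbases in order. For $j\le L$,

$$|\lambda_j'-\lambda_j|\le2\sigma_{j-1}/L\le2(\sqrt K\lambda_j+\sigma_K)/L.$$

For $j>L$, both eigenvalues are at most $2\sigma_K/\sqrt{L-K}\le\sigma_K/K$. This gives (C1).

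Let $k=\operatorname{rank}(I-Q_K)\le K$, so that $\sigma_k^2\le(K+1)\sigma_K^2$. Condition (4) at $j=k$ then gives (C2) and (C3).

Thus each of $K^*$ and $L^*$ is bounded by a fixed polynomial in the other. Apply Theorem 2.3 to the class of white noises, with $M=2$ and $\kappa=3$. ∎
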